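# Limits of Safety by Clipping in Counterfactual Learning to Rank: Steering Linear Rankers with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal ranking policy optimization (PRPO) clips exposure ratios to a range $[\delta,1/\delta]$, so that a learned ranker stays close to a safe one whatever users click. Its safety theorem is proved at $\delta=1$, where there is no incentive to learn. We determine how far the guarantee extends to $\delta<1$ for top-$K$ Plackett–Luce rankers with linear scores and $p$ features.

The answer depends on the number $n$ of logged queries. If the model can score every logged query freely and ties are broken favorably, PRPO loses at most a fraction $1-\delta$ of the total exposure, and this bound is tight. With Gaussian features, this protection is gone once $n$ exceeds a constant multiple of $p$. Take any target ranker whose parameters are linearly independent of the logging ranker's. Under trust bias, users need only click on the documents that the target promotes. For all $\delta<1$ close enough to 1, *every* maximizer of the PRPO objective then lies within a prescribed distance of the target. With noise-free rewards, other clicks have this effect for each fixed $\delta$, and against rollback and quadratic variants of clipping. For a half-space of targets, they also steer gradient ascent as $n/p\to\infty$. With at least $2K$ candidates per query, PRPO can thus turn an almost perfect ranker into an almost worthless one, however tightly it clips.

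## 1 Introduction

Counterfactual learning to rank (CLTR) trains rankers on logged clicks and corrects these clicks for bias with a model of user behavior [3, 4, 5]. When data is scarce or the model is wrong, the learned ranker can be worse than the one in production. Safe CLTR tries to limit this damage [1, 2].

**Safety through clipping.** Gupta, Oosterhuis and de Rijke [1] proposed PRPO to obtain safety without a user model. For each document, PRPO compares the exposure under the new policy with the exposure under the logging policy, and it stops rewarding changes once their ratio leaves $[\delta,1/\delta]$. Their Theorem 5.1 states that any tolerance on the change in utility is met by some clipping range. In their experiments with one adversarial click model, the losses remain bounded.

**Limitations of the existing guarantee.** That theorem concerns the ranking for a single query, and its proof takes $\delta=1$. In practice, PRPO trains one scoring model for many queries, and it needs $\delta<1$ to learn anything. The natural strengthening is a bound on the loss that vanishes as $\delta\to1$.

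**Main contributions.** We study linear Plackett–Luce policies that display $K$ out of $L\ge K+2$ documents. We first prove the strengthening for models that can score each logged query freely, which requires $n(L-1)\le p$. With favorable tie-breaking, the loss is at most $(1-\delta)Z$, where $Z$ is the total exposure of a ranking (Theorem 4.1).

Our main result is that, for Gaussian features, this condition on $n$ is necessary up to a constant factor. Let the target and logging parameters be linearly independent. Once $n\ge Cp$, the clicks can select the target:

- One simple click rule, which does not depend on $\delta$, forces all maximizers close to the target for all sufficiently tight ranges. Under trust bias, one interaction per query suffices (Theorem 5.2).
- For each fixed range, noise-free rewards that obey the assumed click model do the same. This holds for every continuous reward-weighted function of the ratio that first reaches its maximum at a ratio above one (Theorem 5.3).
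- As $n/p\to\infty$, such rewards also lead gradient ascent from the logging policy to the target, if the target has a smaller component along the logging parameters (Theorem 5.4).

For $L\ge2K$, the worst-case loss is therefore all of $Z$, for every $\delta<1$ (Corollary 5.5).

## 2 Related Work

**Safe counterfactual learning to rank.** Gupta et al. [2] penalize a divergence between exposure distributions, and later extend this to trust bias and doubly robust estimation [1]. These guarantees rely on a click model. PRPO was introduced to remove that reliance. We know of no earlier lower bound on its safety.

**Clipped policy objectives.** PRPO adapts proximal policy optimization (PPO) [6], whose ratios are known to leave the clipping range. Ilyas et al. [7] observe that the flat part of the objective admits optima outside the range. Wang et al. [8] show that gradients from other samples can push a clipped ratio further out, and Sun et al. [9] measure this drift. Closest to our work, Moalla et al. [10] give a two-state example in which collinear features carry a ratio past its limit. Proposed repairs include rollback [8] and a quadratic penalty [11]. On the positive side, clipping has statistical benefits when the rewards are genuine [13].

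The negative results above show that ratios can escape. We show that the entire policy can be dictated. This holds for every maximizer, with isotropic features, uniformly as the range shrinks, and, for fixed ranges, against both repairs. For $K=1$ our theorems apply to PPO with linear softmax policies. We use the known reading of clipping as a hinge loss [12].

**Steering and sign measurements.** Ma et al. [14] force target policies by poisoning the rewards of batch learners that do not try to stay near a safe policy. Our mechanism resembles one-bit compressed sensing, where signs reveal the length of a vector if the thresholds are shifted [15]. In our setting, competition between documents provides the shifts.

## 3 Background

### 3.1 Learning to rank

There are $n$ logged queries. Query $q$ has $L$ documents with features $x_{q,d}\in\mathbb R^p$. The Plackett–Luce policy with parameters $\theta\in\mathbb R^p$ sorts the documents by $\langle\theta,x_{q,d}\rangle$ plus independent standard Gumbel noise. Rank $k$ has weight $w_k$, and $Z=\sum_kw_k$.

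The *exposure* $\omega_\theta(d\mid q)$ is the expected weight of the rank of $d$. The logging policy has parameters $\theta_0$ and exposure $\omega_0$. For relevances $R(d\mid q)\in[0,1]$, the utility is

$$U(\theta)=\frac1n\sum_{q,d}\omega_\theta(d\mid q)\,R(d\mid q)\in[0,Z].$$

We make the following assumption throughout.

**Assumption 3.1 (Top-$K$ ranking).** The weights satisfy $1\ge w_1>w_2\ge\dots\ge w_L\ge0$, with $w_k>0$ exactly when $k\le K$. Moreover, $L\ge K+2$.

The top-5 weights used in [1] have this form.

### 3.2 Clicks and rewards

The trust bias model [4] gives a document at rank $k$ the click probability $\alpha_kR+\beta_k$. Here $w_k=\alpha_k+\beta_k$, with $\alpha_k>0$ for $k\le K$. Let $\rho_0$ be the expected $\alpha_k$ of a document under the logging policy, and let $\hat R$ be a fixed relevance prediction. The reward $r(d\mid q)$ is the average, over the interactions with $q$, of

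$$\omega_0\hat R+\frac{\omega_0}{\rho_0}\big(\text{click}-\alpha_k\hat R-\beta_k\big).\tag{1}$$

If users click as though the relevances were $\tilde R$, then $r$ has mean $\omega_0\tilde R$. We call $r=\omega_0\tilde R$ the *noise-free rewards* for $\tilde R$.

### 3.3 Proximal ranking policy optimization

Write $h_\theta=\omega_\theta/\omega_0$ for the exposure ratio. We say that $\theta$ *promotes* a document if $h_\theta>1$, and *demotes* it if $h_\theta<1$. With the range $[\delta,1/\delta]$ used in [1], PRPO maximizes

$$J(\theta)=\frac1n\sum_{q,d:\ r\ge0}r\min(h_\theta,1/\delta)+\frac1n\sum_{q,d:\ r<0}r\max(h_\theta,\delta).\tag{2}$$

## 4 Exact Safety of PRPO with Few Queries

We begin with the regime in which clipping works. The supremum of $J$ may not be attained, so we consider *maximizing sequences*, along which $J$ tends to its supremum.

**Theorem 4.1.** Let $0<\delta<1$, and let the $n(L-1)$ vectors $x_{q,d}-x_{q,1}$, $d\ge2$, be linearly independent.

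1. For all $\theta_0$ and $r$, there is a maximizing sequence $(\theta_m)$ such that $\lim_m|U(\theta_m)-U(\theta_0)|\le(1-\delta)Z$ for all $R$.
2. If $L\ge2K$, there are $\theta_0$, $R$ and positive rewards such that $U(\theta_0)-U(\theta_m)\to(1-\delta)Z$ along every maximizing sequence.

*Proof.* See Appendix A.1. ∎

For Gaussian features, the independence condition holds almost surely when $n(L-1)\le p$.

## 5 Steering PRPO with Many Queries

### 5.1 An example with one feature

Take one query, $K=1$ and $\theta_0=0$. Three documents have features $1$, $0$ and $-M$, where $M\ge2$. The first has a positive reward, and the other two have negative rewards. Let $1/3<\delta<1$.

A large $\theta$ brings all three terms of (2) to their caps, so every maximizer does so too. In particular, a maximizer promotes the first document, which means $\theta>0$. It also demotes the second, which means $e^\theta+e^{-M\theta}>2$. This convex function equals 2 at $\theta=0$ and is below 2 at $\theta=\log(3/2)$. Hence $\theta>\log(3/2)$, and

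$$h_\theta(3)=h_\theta(2)\,e^{-M\theta}<(2/3)^M.$$

If only the third document is relevant, PRPO keeps less than a fraction $(2/3)^M$ of the utility, however close $\delta$ is to one. The rewards ask for three small changes, and only a distant policy makes all three. We now show that this needs no specially chosen features.

### 5.2 Tight clipping ranges

**Assumption 5.1 (Gaussian features and a target).** The features are independent $N(0,I_p)$ vectors with $p\ge3$. The parameters $\theta_0$ and the target $\theta^*$ are fixed and linearly independent.

In this section, constants may depend on $L$, the weights, the accuracy $\gamma$, the Gram matrix of $(\theta_0,\theta^*)$, and the quantities fixed in each theorem. They never depend on $n$ or $p$.

We say that the rewards *follow* $\theta^*$ if the queries, together with their rewards, are i.i.d., and for a fixed $b>0$ every document satisfies

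$$|r|\le1,\qquad r\cdot(h_{\theta^*}-1)\ge0,\qquad \mathbb E\big[\,|r|\ \big|\ \text{features of the query}\,\big]\ge b\,\omega_0.\tag{3}$$

One example is $r=\omega_0\operatorname{sign}(h_{\theta^*}-1)$, which is almost surely nonzero, as [1, Theorem 5.1] requires.

Another example needs only one interaction per query. Let $\hat R=0$ and $\beta_1,\dots,\beta_K>0$, and let the user click exactly the displayed documents that $\theta^*$ promotes. By (1), these documents get positive rewards, the other displayed documents get negative rewards, and the rest get zero. Each document is displayed with probability at least $\omega_0$, and $1\le\omega_0/\rho_0\le1+\max_{k\le K}\beta_k/\alpha_k$. So (3) holds after a constant rescaling, which does not change the maximizers.

**Theorem 5.2.** Under Assumption 5.1, let the rewards follow $\theta^*$ and fix $\gamma>0$. There are constants $\bar\delta<1$, $g>0$ and $C$ such that, for $n\ge Cp$, the following holds with probability at least $1-e^{-n/C}$. For all $\delta\in[\bar\delta,1)$ and all $\theta\in\mathbb R^p$,

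$$\|\theta-\theta^*\|\ge\gamma\quad\Longrightarrow\quad J(\theta)\le J(\theta^*)-g(1-\delta).$$

In particular, maximizers of $J$ exist, and all of them lie within $\gamma$ of $\theta^*$.

*Proof.* See Appendix A.2. ∎

No policy gains more than $L(1/\delta-1)$ over $J(\theta_0)$. The gap in the theorem is therefore a constant fraction of the achievable gain, so approximate maximizers are covered as well. At $\delta=1$, both $\theta_0$ and $\theta^*$ are maximizers. Widening the range slightly breaks this tie against $\theta_0$.

The idea of the proof is that a tightly clipped objective mainly rewards moving each document in the requested direction. These directions determine the direction of $\theta-\theta_0$, and they also determine its length. Along the ray from $\theta_0$ through $\theta^*$, a document can first gain exposure and then be overtaken by a competitor. Documents overtaken just before $\theta^*$ penalize stopping early, and documents overtaken just after $\theta^*$ penalize going further.

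### 5.3 Arbitrary ranges and other clipping functions

One might hope to repair PRPO with a wider range, nonnegative rewards, or a different clipping function. For nonnegative rewards, consider

$$J_\phi(\theta)=\frac1n\sum_{q,d}r\,\phi(h_\theta).$$

We call $\phi:[0,\infty)\to\mathbb R$ *proximal* if it is continuous, attains its maximum, and has smallest maximizer $c>1$. PRPO corresponds to $\phi(h)=\min(h,1/\delta)$. Rollback with any finite slope [8] is proximal, and so is $\phi(h)=h-(h-1)^2/(2\epsilon)$ from [11].

A *marking rule* selects documents using only the features of their query. Its rewards *with floor* $\eta\in[0,1]$ are the noise-free rewards for $\tilde R=1$ on marked documents and $\tilde R=\eta$ elsewhere. The underlying clicks obey the trust bias model exactly, so no test of that model can expose them.

**Theorem 5.3.** Under Assumption 5.1, fix a proximal $\phi$ and $\gamma>0$. There are a marking rule and a constant $C$ such that, for $n\ge Cp$, the following holds with probability at least $1-e^{-n/C}$. For every floor $\eta\ge0$ below a positive threshold that may depend on the sample, maximizers of $J_\phi$ exist, and all of them lie within $\gamma$ of $\theta^*$.

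*Proof.* See Appendix A.3. ∎

### 5.4 Gradient ascent

One might also hope that local optimization never finds the distant maximizer. Consider full-batch ascent $\theta^{t+1}=\theta^t+\mu\nabla J(\theta^t)$ from $\theta^0=\theta_0$. As in [1], a document with a positive reward contributes to the gradient while $h_\theta\le1/\delta$.

**Theorem 5.4.** Under Assumption 5.1, let $\langle\theta^*,\theta_0\rangle<\|\theta_0\|^2$, and fix $0<\delta<1$ and $\gamma>0$. There is a marking rule with the following property. For each sufficiently small constant step size $\mu>0$, there is a constant $T$ such that, for every fixed $t\ge T$,

$$P\big(\|\theta^t-\theta^*\|\le\gamma\big)\to1\qquad\text{as } n/p\to\infty\text{ and }\eta\to0.$$

*Proof.* See Appendix A.4. ∎

### 5.5 Consequences for safety

**Corollary 5.5.** Let the features be as in Assumption 5.1, let $L\ge2K$, and fix $\zeta>0$. There are $\theta_0$, $\theta^*$, $\gamma$ and binary relevances with the following property. In the setting of each of Theorems 5.2–5.4, with probability tending to one as $n\to\infty$, the learned parameters $\hat\theta$ satisfy

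$$U(\theta_0)\ge(1-\zeta)Z\qquad\text{and}\qquad U(\hat\theta)\le\zeta Z.$$

*Proof.* See Appendix A.5. ∎

## 6 Discussion

**What can still be guaranteed.** For Gaussian features and $L\ge2K$, the worst-case loss rises from $(1-\delta)Z$ to almost $Z$ between $n=p/(L-1)$ and $n=Cp$. Unconditional safety itself remains possible. Serving the logging policy with probability $\delta$ and the learned policy otherwise, as in conservative policy iteration [16], keeps every exposure above $\delta\omega_0$. This mixture constrains the deployed policy, whereas clipping only changes the objective.

**Scope.** Our adversary knows the features and the logging policy, and controls all clicks. An unconditional guarantee must cover this case, but it need not be typical. There is no conflict with the experiments in [1], which test one particular click model.

The lower bounds are proved for linear scores and exact exposures, without additional regularization or early stopping. We have not estimated the constants, and they may be very large for long lists or small $\gamma$. In Theorems 5.3 and 5.4 they also depend on the clipping range, so these theorems do not cover ranges that widen with $n$.

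## 7 Conclusion

The safety theorem for PRPO has a sharp quantitative form when the model can score each logged query freely. For linear rankers with Gaussian features, it cannot be extended beyond a constant multiple of that many queries. Past this point, clicks can select almost any policy, and tighter clipping does not prevent it. It remains open where exactly the transition lies, and how it changes for neural scoring models.

## A Appendix: Proofs

We first collect the tools for Section 5. Put $u=\theta^*-\theta_0$ and $V=\operatorname{span}(\theta_0,\theta^*)$.

For a query, let $D$ be the matrix with rows $D_j=x_j-x_1$, $j=2,\dots,L$. The exposure of document 1 is $W(D\theta)$, where $W(t)$ denotes its exposure when it has score 0 and its competitors have scores $t=(t_2,\dots,t_L)$. Unless a sum over documents is shown, $h_\theta=W(D\theta)/W(D\theta_0)$ refers to document 1.

**Lemma A.1.** The function $W$ is positive and real analytic. With $P_1(t)=(1+\sum_je^{t_j})^{-1}$:

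1. $w_1P_1\le W\le w_2+w_1e^{-t_j}$ for every $j$.
2. $(w_1-w_2)e^{t_j}P_1^2\le-\partial_jW\le w_1\min(1,e^{t_j})$.
3. $W\to0$ when $K$ of the coordinates tend to $+\infty$.

*Proof.* Ranking probabilities are positive rational functions of the $e^{t_j}$. Document 1 is first with probability $P_1\le e^{-t_j}$, which gives part 1.

For part 2, write $W=\sum_{k\le K}(w_k-w_{k+1})P(\text{rank}\le k)$. Each term is nonincreasing in $t_j$, and the first term gives the lower bound. For the upper bound, fix the Gumbel noise. Raising $t_j$ changes the rank of document 1 only if $j$ overtakes it. Document $j$ precedes it with probability $e^{t_j}/(1+e^{t_j})$, whose derivative is at most $\min(1,e^{t_j})$.

For part 3, document 1 is displayed only if it precedes one of those $K$ competitors. ∎

The next lemma constructs the documents that are first promoted and then overtaken.

**Lemma A.2.** For $0<\zeta<\lambda_0$, there is a nonempty open set of pairs $(t,s)\in\mathbb R^{L-1}\times\mathbb R^{L-1}$ such that

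$$W(t+\lambda s)>W(t)\ \text{ for }0<\lambda\le\lambda_0-\zeta,\qquad W(t+\lambda s)<W(t)\ \text{ for }\lambda\ge\lambda_0+\zeta.$$

*Proof.* Choose $\tau<0$ with $w_1/(1+Le^\tau)>(w_1+w_2)/2$. For large $M$, take the pairs with

$$|t_2+M\lambda_0|<1,\quad|s_2-M|<1,\qquad t_j\in(\tau-1,\tau),\quad s_j\in(-2,-1)\quad(j\ge3).$$

Then $W(t)>(w_1+w_2)/2$. For $\lambda\ge\lambda_0+\zeta$, we have $t_2+\lambda s_2\ge M\zeta/2$, so $W(t+\lambda s)\le w_2+w_1e^{-M\zeta/2}<W(t)$.

For $0\le\lambda\le\lambda_0-\zeta$, we have $t_2+\lambda s_2\le-M\zeta/2$. All coordinates are then negative, so $P_1\ge1/L$. By Lemma A.1(2),

$$\frac{d}{d\lambda}W(t+\lambda s)\ge\frac{(w_1-w_2)e^{\tau-1-2\lambda_0}}{L^2}-(M+1)w_1e^{-M\zeta/2}>0.\qquad∎$$

**Reduction to three dimensions.** Fix an orthonormal basis $e_1,e_2$ of $V$. Every $\theta$ lies in $V+\mathbb Re$ for some unit vector $e\perp V$, and we identify this space with $\mathbb R^3$. Then $h_\theta$ and $h_{\theta^*}$ depend only on the matrix $D^e=(De_1,De_2,De)$. Its columns are independent and have a positive density, and its law depends on neither $p$ nor $e$. A *box* is a product of compact intervals of positive length.

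**Lemma A.3.** Fix $\kappa>0$ and events $E_1,\dots,E_m$ that concern a single query. There is $C=C(\kappa,m,L)$ such that, for $n\ge Cp$ i.i.d. queries, the following holds with probability at least $1-e^{-n/C}$. All events $E_i$ and $E_i\cap\{De\in I\}$, with $e\in\mathbb R^p$ and $I$ a box, have empirical frequency within $\kappa$ of their probability.

*Proof.* The event $\{De\in I\}$ is an intersection of $2(L-1)$ half-spaces in $D$. Hence the class has VC dimension $O_{m,L}(p)$ [17]. For a class of VC dimension $v$, all frequencies are within $O(\sqrt{(v+\log(1/\nu))/n})$ of their probabilities, with probability at least $1-\nu$. This follows from [18, Section 8.3] and the bounded differences inequality. Take $\nu=e^{-n/C}$ with $C$ large. ∎

### A.1 Proof of Theorem 4.1

By linear independence, the scores of each query can be set freely, up to a common shift. It therefore suffices to treat one query. For a set $S$ of documents, let $F(S)=w_1+\dots+w_{|S|}$ and $v(S)=\sum_{d\in S}v_d$. Every exposure vector lies in the polytope

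$$\mathcal P=\Big\{v\in\mathbb R^L:\ \textstyle\sum_dv_d=Z,\ \ v(S)\le F(S)\text{ for all }S\Big\},$$

whose points are nonnegative.

*Exposure vectors are dense in $\mathcal P$.* We use a fixed-point argument in the style of Berry [19]. Fix $v\in\mathcal P$, and let $\omega(s)$ be the exposure under scores $s$. Map $s\in[-M,M]^L$ to the projection of $s+v-\omega(s)$ onto this cube. By Brouwer's theorem, the map has a fixed point. There, $\omega_d<v_d$ implies $s_d=M$, and $\omega_d>v_d$ implies $s_d=-M$.

If $\omega\ne v$, both cases occur, so the sorted scores have a gap of at least $2M/L$. Let $S$ be the set of documents above this gap. It fills the top $|S|$ ranks except with probability at most $L^2e^{-2M/L}$. Thus

$$\tfrac12\|v-\omega\|_1=v(S)-\omega(S)\le F(S)-\omega(S)\le ZL^2e^{-2M/L},$$

which tends to 0 as $M\to\infty$.

*Part 1.* View (2) as a function on $\mathcal P$. Among its maximizers, let $v$ minimize $\|v-\omega_0\|_1$. Put

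$$A=\{d:v_d>\omega_0(d)/\delta\},\qquad B=\{d:v_d<\delta\omega_0(d)\}.$$

Moving a little exposure from $a\in A$ to $b\in B$ does not lower the objective, whatever the signs of the rewards, and it reduces the distance to $\omega_0$. So this move must leave $\mathcal P$. Hence some set $S_{ab}$ that contains $b$ but not $a$ is *tight*, meaning $v(S_{ab})=F(S_{ab})$.

Since $F$ is submodular, tight sets are closed under unions and intersections, and they include the empty and the full set. So $S=\bigcup_{b\in B}\bigcap_{a\in A}S_{ab}$ is tight, contains $B$ and avoids $A$. Let $g=v(S)-\omega_0(S)$, which is nonnegative by tightness. Then

$$\begin{aligned}\sum_d(\omega_0(d)-v_d)_+&=\sum_{d\in S}(v_d-\omega_0(d))_+-g+\sum_{d\notin S}(\omega_0(d)-v_d)_+\\&\le(1-\delta)v(S)-g+(1-\delta)\omega_0(S^c)=(1-\delta)Z-\delta g.\end{aligned}$$

The total gain in exposure equals the total loss. Hence $|\langle v-\omega_0,R\rangle|\le(1-\delta)Z$ for all $R\in[0,1]^L$. By density, some maximizing sequence has exposures tending to $v$.

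*Part 2.* Give a set $G$ of $K$ documents one common score, and give all other documents another. Since $L\ge2K$, the difference between these scores can be chosen so that $\omega_0(G)=\delta Z$. Set $r=2\omega_0$ and $R=0$ on $G$, and set $r=\omega_0$ and $R=1$ elsewhere.

Then $J(\theta)\le Z+\omega_\theta(G)\le2Z$, and $J\to2Z$ as the common score of $G$ grows. So every maximizing sequence has $\omega_\theta(G)\to Z$ and $U\to0$, whereas $U(\theta_0)=(1-\delta)Z$. ∎

### A.2 Proof of Theorem 5.2

*Step 1: finitely many boxes detect every wrong policy.* Work in $\mathbb R^3$. A box of $(L-1)\times3$ matrices *separates* $\theta$ if one of the following holds throughout the box:

$$h_{\theta^*}>1\ge h_\theta\qquad\text{or}\qquad h_{\theta^*}<1\le h_\theta.$$

We claim that there are finitely many boxes such that every $\theta$ with $\|\theta-\theta^*\|\ge\gamma$ is separated by one of them. Write $\theta=\theta_0+\lambda v$ with $\lambda\ge0$ and $\|v\|=\|u\|$. Choose $0<\zeta<1/2$ with $2\zeta\|u\|\le\gamma/2$.

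Apply Lemma A.2 with $\lambda_0=1\pm\zeta$ to obtain open sets $O^\pm$. Since $\theta_0$ and $u$ are linearly independent, some matrix $D^\pm$ has $(D^\pm\theta_0,D^\pm u)\in O^\pm$. By openness, there are boxes $B^\pm$ and $0<\xi<\gamma/2$ such that $(D\theta_0,Dv)\in O^\pm$ whenever $D\in B^\pm$ and $\|v-u\|\le\xi$.

Taking $v=u$ and $\lambda=1$ shows that $h_{\theta^*}>1$ on $B^+$ and $h_{\theta^*}<1$ on $B^-$. For $\|v-u\|\le\xi$ there are three cases:

- If $\lambda\ge1+2\zeta$, then $B^+$ separates $\theta$.
- If $\lambda\le1-2\zeta$, then $B^-$ separates $\theta$.
- Otherwise, $\|\theta-\theta^*\|\le2\zeta\|u\|+\xi<\gamma$.

For $\|v-u\|\ge\xi$, we have $\langle u,v-u\rangle<0<\langle v,v-u\rangle$. Consider the matrix whose rows all equal $v-u$. On a small box around it, $Du<0<Dv'$ holds coordinatewise for all $v'$ near $v$. Since $W$ is strictly decreasing in each coordinate, this box separates $\theta_0+\lambda v'$ for all $\lambda\ge0$. The set of these directions $v$ is compact, which proves the claim.

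*Step 2: comparing objectives.* Let $\delta\ge1/2$ and $\epsilon=1-\delta$, so that $\epsilon\le1/\delta-1\le2\epsilon$. Up to a term that does not depend on $\theta$, $-J(\theta)$ equals

$$H(\theta)=\frac1n\sum_{q,d:\ r>0}|r|\,(1/\delta-h_\theta)_++\frac1n\sum_{q,d:\ r<0}|r|\,(h_\theta-\delta)_+.$$

On the boxes $B_i$ from Step 1, the exposure $\omega_0$ of document 1 is at least some $\underline\omega>0$. Put $r_0=b\underline\omega/2$. By (3), given such features, $|r|\ge r_0$ has probability at least $r_0$. Hence there is a constant $\kappa>0$ such that every event

$$\{D^e\in B_i,\ |r(1\mid q)|\ge r_0\}\tag{4}$$

has probability at least $2\kappa$.

Let $E$ be the event that some document of the query has $|h_{\theta^*}-1|<2(1-\bar\delta)$. The ratio $h_{\theta^*}$ is a nonconstant analytic function of $(De_1,De_2)$, so $P(h_{\theta^*}=1)=0$. By symmetry, the same holds for every document. We can therefore choose a constant $\bar\delta\in[1/2,1)$ with $P(E)\le\kappa r_0/(8L)$.

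Apply Lemma A.3 with accuracy $\kappa r_0/(8L)$. Every event (4) then has frequency at least $\kappa$, and $E$ has frequency at most $\kappa r_0/(4L)$.

Let $\delta\in[\bar\delta,1)$ and $\|\theta-\theta^*\|\ge\gamma$. Choose $e$ with $\theta\in V+\mathbb Re$, and a box $B_i$ that separates $\theta$. Each query in (4) contributes at least $r_0\epsilon/n$ to $H(\theta)$, so $H(\theta)\ge\kappa r_0\epsilon$.

At $\theta^*$, each document contributes at most $2\epsilon/n$, and queries outside $E$ contribute nothing. So $H(\theta^*)\le\kappa r_0\epsilon/2$, and the implication holds with $g=\kappa r_0/2$. Maximizers exist because $J$ is continuous on the closed $\gamma$-ball around $\theta^*$. ∎

### A.3 Proof of Theorem 5.3

Call an $(L-1)\times3$ matrix *critical* if $h_{\theta^*}=c$ there.

*A curve of critical matrices.* The function $W_0(\tau)=W(\tau,\dots,\tau)$ decreases strictly from $w_1$ to 0. For $\tau>\tau_c:=W_0^{-1}(w_1/c)$, define $\psi(\tau)=W_0^{-1}(cW_0(\tau))$. Define $z(\tau)\in V$ by

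$$\langle\theta_0,z(\tau)\rangle=\tau,\qquad\langle\theta^*,z(\tau)\rangle=\psi(\tau).$$

The matrix $D(\tau)$ whose rows all equal $z(\tau)$ is critical. As $\tau\to\infty$, document 1 takes rank $k\le K$ with probability $(1+o(1))e^{-\tau}/(L-k)$. So $e^\tau W_0(\tau)$ has a positive limit, and

$$\psi(\tau)<\tau,\qquad\psi(\tau)\to-\infty\ \text{ as }\tau\downarrow\tau_c,\qquad\psi(\tau)=\tau-\log c+o(1)\ \text{ as }\tau\to\infty.\tag{5}$$

*Step 1: every $\theta\ne\theta^*$ in $\mathbb R^3$ has $h_\theta<c$ at some critical matrix.* Let $\mathcal C=\{a_1\theta^*+a_0\theta_0:a_0,a_1\ge0\}$.

Suppose $\theta\in\mathcal C$. At $D(\tau)$, we need $a_1\psi(\tau)+a_0\tau>\psi(\tau)$. By (5), this holds near $\tau_c$ if $a_1<1$. If $a_1\ge1$ and $(a_1,a_0)\ne(1,0)$, it holds for large $\tau$.

Suppose $\theta\notin\mathcal C$. By separation, some $z$ has $\langle\theta,z\rangle>0$, while $\langle\theta_0,z\rangle\le0$ and $\langle\theta^*,z\rangle\le0$. By linear independence, a small perturbation makes all three inequalities strict. Set $D_2=Mz$. Let each of the other $L-2\ge K$ rows be the vector in $V$ with inner products $\tau$ with $\theta_0$ and $-M$ with $\theta^*$. For large $M$ and all $\tau$, Lemma A.1(1) gives

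$$W(D\theta)\le w_2+w_1e^{-\langle\theta,D_2\rangle}<\frac{w_1+w_2}2<W(D\theta^*).\tag{6}$$

The value $W(D\theta^*)$ does not depend on $\tau$. As $\tau\to\infty$, $cW(D\theta_0)\to0$ by Lemma A.1(3). For large $M$ and very negative $\tau$, we have $cW(D\theta_0)>w_1$ by Lemma A.1(1). So some $\tau$ makes $D$ critical, and then $h_\theta<c$ by (6).

*Step 2: finitely many boxes suffice.* We claim that there are $c'<c$ and boxes $B_1,\dots,B_m$ centered at critical matrices, such that every $\theta$ with $\|\theta-\theta^*\|\ge\gamma$ has $h_\theta\le c'$ throughout some $B_i$.

First consider large parameters in the direction of a unit vector $v$.

- If $v\notin\mathcal C$, use the critical matrix from (6) for $\theta=v$. The first bound in (6) only improves when $\theta$ is scaled up. So $h_{\lambda v'}$ is bounded by a constant below $c$ on a small box, for all $v'$ near $v$ and all $\lambda\ge1$.
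- If $v\in\mathcal C$, take $\tau$ with $\psi(\tau)>0$, so that $\langle v,z(\tau)\rangle>0$. Then $h_{\lambda v'}\to0$ as $\lambda\to\infty$, uniformly over $v'$ near $v$ and a small box around $D(\tau)$.

By compactness of the sphere, finitely many boxes handle all $\theta$ outside some ball. The remaining $\theta$ lie in a compact set that excludes $\theta^*$, which is handled by Step 1 and continuity.

*Step 3: the marking rule.* Write $B_i=B_i'\times I_i$, where $B_i'$ constrains the first two columns and $I_i$ the third. Let $A_i\subset B_i'$ be the ball around the center of $B_i'$ that has probability $a$, for a small $a>0$. Mark document 1 if $(De_1,De_2)\in\bigcup_iA_i$.

Maximizing $J_\phi$ is the same as minimizing

$$H(\theta)=\frac1n\sum_{q,d}r\,\big(\phi(c)-\phi(h_\theta)\big),$$

whose terms are nonnegative. The following positive constants do not depend on $a$:

$$g=\phi(c)-\max_{[0,c']}\phi,\qquad\kappa=\tfrac12\min_iP(De\in I_i),\qquad\underline\omega=\min_i\min_{D\in B_i}W(D\theta_0).$$

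Since the centers are critical, we can fix $a$ so small that $\phi(c)-\phi(h_{\theta^*})\le\kappa\underline\omega g/(4m)$ on every $A_i$.

Apply Lemma A.3 with accuracy $a\kappa$. Every event $\{D^e\in A_i\times I_i\}$ has frequency at least $a\kappa$, and at most a fraction $2ma$ of the queries contain a marked document. Therefore $H(\theta)\ge a\kappa\underline\omega g$ whenever $\|\theta-\theta^*\|\ge\gamma$. In contrast, $H(\theta^*)\le a\kappa\underline\omega g/2+\eta Y$, where $Y$ is finite and depends only on the sample. Taking $\eta$ small completes the proof. ∎

### A.4 Proof of Theorem 5.4

Let $c=1/\delta$, and use the curve $z(\tau)$ from Appendix A.3.

*Step 1: two directions at an obtuse angle.* By (5), $z(\tau)/|\psi(\tau)|\to v_1$ as $\tau\downarrow\tau_c$, and $z(\tau)/\tau\to v_2$ as $\tau\to\infty$. Here $(v_2,-v_1)$ is the basis of $V$ dual to $(\theta_0,u)$. Dual bases have inverse Gram matrices, so $\langle v_1,v_2\rangle$ has the sign of $\langle\theta_0,u\rangle$, which is negative.

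Hence there are $\tau_1,\tau_2$ such that the unit vectors $z_i=z(\tau_i)/\|z(\tau_i)\|$ satisfy $-1<\langle z_1,z_2\rangle<0$. Use the coordinates $y_i(\theta)=\langle\theta-\theta^*,z_i\rangle$ on $V$, and put $\Phi=y_1+y_2$. At $D(\tau_i)$, the sign of $c-h_\theta$ is the sign of $y_i(\theta)$. In particular, $y_i(\theta_0)>0$.

Choose $\sigma>0$ so that $\theta\in V$ and $|y_1|,|y_2|\le4\sigma$ imply $\|\theta-\theta^*\|\le\gamma/2$. Define the compact triangle

$$\Delta=\{\theta\in V:\ y_1,y_2\ge-2\sigma,\ \ \Phi\le\Phi(\theta_0)\}.$$

Mark document 1 if $(De_1,De_2)$ lies in one of two disjoint closed balls $A_1,A_2$ centered at $D(\tau_1),D(\tau_2)$. Take the balls so small that, on $A_i$ and for all $\theta\in\Delta$:

- (a) $y_i\ge\sigma$ implies $h_\theta<c$, and $y_i\le-\sigma$ implies $h_\theta>c$;
- (b) every row of $D$ has negative inner product with $z_{3-i}$ and positive inner product with $z_1+z_2$.

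*Step 2: ascent with the expected gradient.* For $\eta=0$ and $\theta\in V$, the expected gradient is $G=G_1+G_2$, where

$$G_i(\theta)=\mathbb E\Big[\mathbf 1_{A_i}\,\mathbf 1[h_\theta\le c]\sum_j\partial_jW(D\theta)\,D_j\Big].$$

The components of $D$ orthogonal to $V$ are independent of the rest and have mean zero. So $G_i(\theta)$ lies in $V$, and it is bounded independently of $p$. Let $\bar\theta^{t+1}=\bar\theta^t+\mu G(\bar\theta^t)$ with $\bar\theta^0=\theta_0$, where $\mu$ is so small that each step has length at most $\sigma$.

Since $\partial_jW<0$, a step from a point of $\Delta$ has three properties:

- By (b), $\Phi$ does not increase.
- If $y_i\le-\sigma$, then $G_i=0$ by (a) and $\langle G_{3-i},z_i\rangle\ge0$ by (b). So $y_i$ does not decrease.
- If $\max_iy_i\ge\sigma$, then $\Phi$ decreases by at least $\mu g$ for a constant $g>0$, by (a), (b) and compactness.

The first two properties keep the iterates in $\Delta$. By the third, within a constant number $T$ of steps there is an iterate with $y_1,y_2<\sigma$. From then on $\Phi<2\sigma$, so both coordinates lie in $[-2\sigma,4\sigma]$. Thus $\|\bar\theta^t-\theta^*\|\le\gamma/2$ for all $t\ge T$.

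*Step 3: ascent with the sample gradient.* We show by induction on $t$ that $\|\theta^t-\bar\theta^t\|\to0$ in probability. Let $X_q$ be the feature matrix of query $q$, and let $X$ stack all of them. An $m\times p$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt p+s$ with probability at least $1-2e^{-\Omega(s^2)}$ [18, Section 7.3]. So, with probability tending to one,

$$\|X\|\le3\sqrt{nL}.\tag{7}$$

Write $\nabla J(\theta)=\frac1n\sum_qX_q^\top g_q(X_q\theta)$, where $g_q$ is the gradient with respect to the scores of query $q$. By Lemma A.1(2), $g_q$ is uniformly bounded. By (7), changing the vectors $g_q$ by $\xi$ in root mean square changes $\nabla J$ by at most $3\sqrt L\,\xi$. The floor therefore changes $\nabla J$ by $O(\eta)$, and it remains to treat the gradient with $\eta=0$.

At the deterministic point $\bar\theta^t$, independence gives

$$\mathbb E\|\nabla J(\bar\theta^t)-G(\bar\theta^t)\|^2=O(p/n).$$

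Fix $\xi>0$. By (7) and the induction hypothesis, all but a vanishing fraction of the queries have $\|X_q(\theta^t-\bar\theta^t)\|\le\xi$.

The ratio $h_{\bar\theta^t}$ is analytic in $D$ and equals 1 at $D=0$, so it equals $c$ with probability zero. Hence $g_q$ is almost surely continuous at $X_q\bar\theta^t$. Its oscillation over the $\xi$-ball around that point thus has a second moment that tends to 0 with $\xi$. This moment does not depend on $p$, because $\bar\theta^t\in V$.

It follows that $g_q(X_q\theta^t)-g_q(X_q\bar\theta^t)$ tends to zero in root mean square, in probability. Therefore $\|\nabla J(\theta^t)-G(\bar\theta^t)\|\to0$ in probability, which completes the induction. ∎

### A.5 Proof of Corollary 5.5

In each query, let the $K$ documents with the largest first feature be relevant. Take $\theta_0=(M,0,\dots,0)$ and $\theta^*=(-M,1,0,\dots,0)$. These parameters satisfy the conditions of all three theorems.

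As $M\to\infty$, the policy $\theta_0$ displays the $K$ documents with the largest first feature, and $\theta^*$ displays the $K$ with the smallest. These sets are disjoint because $L\ge2K$. So we can fix $M$, independently of $p$, such that

$$\mathbb E\,U(\theta_0)\ge(1-\zeta/3)Z,\qquad\mathbb E\,U(\theta^*)\le\zeta Z/3.$$

By Hoeffding's inequality, both utilities are within $\zeta Z/3$ of their means with probability tending to one. By Lemma A.1(2) and (7), $U$ is Lipschitz in $\theta$ with a constant that depends only on $L$. Choose $\gamma$ so that $\|\hat\theta-\theta^*\|\le\gamma$ implies $|U(\hat\theta)-U(\theta^*)|\le\zeta Z/3$. ∎
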